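# A Square-Root Law for Learning Well-Conditioned Exponential Families from Truncated Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a data set omits every point outside a survival set $S$, the original distribution cannot be recovered without further information. We determine, up to an arbitrarily small power of the number of parameters, how much information is needed. Consider a $k$-parameter exponential family with sub-exponential sufficient statistics and a bounded convex parameter set. Let $S$ be any measurable set of constant mass on which the covariance of the sufficient statistics stays bounded below. For every fixed accuracy and every fixed $\gamma>0$, given a sampler for the family and a projection onto its parameter set, we estimate the parameter in $\mathrm{poly}(k)$ time from $\mathrm{poly}(k)$ truncated samples and only $O(k^{1/2+\gamma})$ membership queries. The queries can be replaced by equally few untruncated samples, with no access to $S$ at all. In that setting, $O(k)$ truncated samples suffice if running time is ignored. The exponent $1/2$ cannot be lowered, even for Gaussians.

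## 1 Introduction

A sample is *truncated* if observations are recorded only when they fall in a survival set $S$. The problem of recovering the whole distribution from such data goes back to Galton, Pearson and Fisher. Daskalakis, Gouleakis, Tzamos and Zampetakis [5] solved it efficiently for high-dimensional Gaussians. Lee, Wibisono and Zampetakis [14] extended this to log-concave exponential families with polynomial sufficient statistics.

Both algorithms need a membership oracle for $S$, and without one the problem is impossible for general sets [5]. Their guarantees use a number of queries at least linear in the number $k$ of parameters. This is also the number of untruncated samples from which one could learn the model directly.

Biased records are often plentiful, while a query to the selection mechanism or an unbiased observation is expensive. The initialization step of [14] shows that truncated samples alone locate the parameter in a ball of constant radius. That ball still contains $e^{\Omega(k)}$ well-separated candidates, which leads to the following question.

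*If $S$ is arbitrary, how much of the remaining uncertainty can truncated samples remove, and how much must come from elsewhere?*

### 1.1 Our Results

Call one untruncated sample, or one membership query, a *check*.

**Informal Theorem.** Suppose that the sufficient statistics are sub-exponential, the parameter set is convex and bounded, $S$ has constant mass, and the truncated covariance is bounded below. Fix the accuracy and $\gamma>0$.

1. Given sampling and projection access to the family, the parameter can be estimated in $\mathrm{poly}(k)$ time from $\mathrm{poly}(k)$ truncated samples and $O(k^{1/2+\gamma})$ checks of either kind (Theorem 3.1).
2. Without a time bound, $O(k)$ truncated samples yield a list of $\exp(O(k^{1/2+\gamma}))$ candidates, one of which is accurate. Then $O(k^{1/2+\gamma})$ untruncated samples select an accurate one (Theorem 3.8).
3. Gaussians with unknown covariance require $\Omega(\sqrt k)$ checks, with any finite number of truncated samples (Theorem 3.9).

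We impose no bound on the surface area, VC dimension or algebraic degree of $S$. The densities need not be log-concave, and the statistics need not be polynomial. For example, an arbitrary nondegenerate Gaussian in $\mathbb R^d$, truncated to an unknown set of constant mass, can be learned to fixed total variation error in polynomial time with $O(d^{1+\gamma})$ untruncated samples. Without the truncated data it takes $\Theta(d^2)$.

These are results about the dependence on $k$. The hidden constants, and the degree of the polynomial in part 1, depend on the accuracy, on $\gamma$, and on the constants in the assumptions. They come from regularity and compactness arguments and may be very large.

The algorithm is projected gradient descent. A gradient estimated from $n\ll k$ checks can have error of order $\sqrt{k/n}$, and we use the truncated samples to denoise it. The gradient defines an unknown linear statistic $Y$. We show that with $n\approx k^{1/2+\gamma}$, either one can partly predict $Y$, or the high cumulants of $Y$ nearly vanish. In the second case Marcinkiewicz's theorem makes $Y$ nearly Gaussian, and we show that the log-likelihood ratio has a linear regression on it. Truncation can only delete points, which bounds the log-likelihood ratio from below and forces the slope of that regression to be small.

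### 1.2 Related Work

**Truncated statistics.** With an oracle, the dependence of [5, 14] on the survival mass was improved in [11]. Without an oracle, known algorithms need a simple set: one with bounded surface area or a low-degree approximation [12, 13], or one with a low-degree algebraic boundary [18]. Computational lower bounds appear in [7]. Gaussian mean estimation under arbitrary unknown deletion, where an error floor is unavoidable, is studied in [6].

**Trusted samples.** Combining much unreliable data with a few trusted points is the semi-verified model of Charikar, Steinhardt and Valiant [3]. The closest result to ours is by Chen, Compton, Kane and Li [4]. For the mean of $N(\mu,I)$ with *added* outliers, they obtain accurate lists of dimension-free size, in polynomial time for fixed accuracy. We treat deleted points and general exponential families, where Theorem 3.9 rules out dimension-free lists.

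**Techniques.** Our energy-increment argument follows weak regularity [9] and multicalibration [10]. Cancelling low-order derivatives to suppress noise is the idea behind higher-order orthogonal moments [15], where Gaussianity also appears as the obstruction. The entropy maximization in Appendix C.1 is related to the decompositions of measures in [1, 8].

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a tensor, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Constants never depend on $k$, the family or $S$, except through the parameters named below. Running time counts real arithmetic operations, including roots, and calls to the routines in A3.

**Exponential families.** On an arbitrary sample space, let
$$p_\theta(x)=h(x)\exp(\theta\cdot T(x)-A(\theta)),\qquad \theta\in\Theta\subset\mathbb R^k,\qquad \mu_\theta=\mathbb E_{p_\theta}T .$$
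Truncated samples have law $q=p_{\theta^*}(\cdot\mid S)$, where $\theta^*\in\Theta$. Randomized selection is included by appending a uniform variable to $x$.

**Assumptions.**

- **A1 (Tails).** $\mathbb E_{p_\theta}\exp(|v\cdot(T-\mu_\theta)|/B)\le2$ for all $\theta\in\Theta$ and unit $v$.
- **A2 (Survival).** $p_{\theta^*}(S)\ge\alpha$ and $\mathrm{Cov}_q[T]\succeq\lambda I$.
- **A3 (Parameter set).** $\Theta$ is closed and convex with diameter at most $R$. We can project onto $\Theta$, evaluate $T$, and sample from $p_\theta$ for $\theta\in\Theta$.

These cover the setting of [14], as long as $\Theta$ stays a fixed distance inside the region where the covariance bounds of that paper hold. Its Claim 1 gives A1. Its initialization, which uses only truncated samples, bounds the diameter. Its Lemma 3.2, based on [2], gives the covariance bound in A2: if $p_{\theta^*}$ is log-concave, $T$ has degree at most $m$, and $\mathrm{Cov}_{p_{\theta^*}}[T]\succeq\lambda_0I$, then
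$$\mathrm{Cov}_q[T]\succeq\tfrac12\big(\alpha/(4Cm)\big)^{2m}\lambda_0I\tag{1}$$
for an absolute constant $C$ and every $S$ of mass at least $\alpha$. Arbitrary Gaussians are treated in Appendix A.4.

**Lemma 2.1.** There is $b=b(B,R,\alpha)\ge1$ with the following property. Let $|\mu-\mathbb E_qT|\le1$, $X=T-\mu$, $\theta\in\Theta$ and $w=\theta^*-\theta$. Then $\mathbb E\,e^{|v\cdot X|/b}\le2$ for all unit $v$, under both $q$ and $p_\theta$. Moreover $p_\theta/p_{\theta^*}=e^{-w\cdot X+\kappa}$ for a number $\kappa$ with $|\kappa|\le bR$. Hence, with $K=e^{bR}/\alpha$,
$$e^{-w\cdot X}q\le Kp_\theta .\tag{2}$$

**Marcinkiewicz's theorem** [16]. If a characteristic function is the exponential of a polynomial, then the law is Gaussian, possibly degenerate. By analytic continuation, the same holds if a moment generating function is the exponential of a polynomial near $0$.

## 3 Projected Gradient Descent with Denoised Gradients

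**Theorem 3.1 (Main).** Fix $B,R,\alpha,\lambda,\varepsilon,\gamma>0$. There are a constant $C$ and, for each kind of check, an algorithm with the following guarantee. On every instance satisfying A1–A3, it uses at most $Ck^{1/2+\gamma}$ checks and at most $Ck^C$ truncated samples and time. With probability at least $0.99$, its output satisfies $|\hat\theta-\theta^*|\le\varepsilon$.

By A1 and Pinsker's inequality, the total variation error is then at most $B\varepsilon$. Throughout, $r=\lceil1/(2\gamma)\rceil$. The lemmas below are proved in Appendices A and B.

### 3.1 Gradients and the Reference Sample

A *gradient draw* at $\theta$ costs one check and uses an independent $x'\sim p_\theta$.

- With untruncated samples, it is $T(x)-T(x')$ for $x\sim p_{\theta^*}$.
- With membership queries, it is $\mathbf 1_S(x')(T(x)-T(x'))$ for $x\sim q$.

**Lemma 3.2.** There are constants $D,c_0>0$ such that a gradient draw has covariance at most $D^2I$, and its mean $\Delta$ satisfies $|\Delta|\le D$ and $w\cdot\Delta\ge c_0|w|^2$.

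Fix $\theta$ and $\mu$ as in Lemma 2.1. The *reference sample* $\Omega$ consists of $N$ points from $q$, labelled $\ell=1$, and $N$ points from $p_\theta$, labelled $\ell=0$. It costs no checks. In Sections 3.1–3.4 and Appendix B, $\mathbb E$ and $\|\cdot\|_p$ refer to the uniform measure on $\Omega$. Put
$$V=w\cdot X,\qquad \Psi=\ell V+K(1-\ell),\qquad H=\mathbb E[\ell XX^\top].$$
A *slab* is a set $\{P(X)\in I\}$, where $P$ is a polynomial of degree at most $r+1$ and $I$ is an interval. A partition is *$M$-simple* if it has at most $M$ cells, each an intersection of at most $M$ slabs.

**Lemma 3.3.** For any constants $p_0,M,\eta_0,\beta>0$, some $N=\mathrm{poly}(k)$ ensures that, with probability at least $1-\beta$:

- **(E1)** $\|v\cdot X\|_p\le2bp|v|$ for all $v$ and $1\le p\le p_0$.
- **(E2)** $H\succeq\lambda I/4$.
- **(E3)** $\mathbb E[\Psi\mathbf 1_G]\ge-\eta_0$ for every intersection $G$ of at most $M+1$ slabs.

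Property (E3) expresses that truncation only deletes points. From now on we assume (E1), with $p_0$ large enough in terms of $r$ and the degree $J$ used below. We always take $J\ge\max(r,2)$.

### 3.2 Finding Structure from a Noisy Vector

Let $z$ be an unknown vector whose norm is at most a constant, and let $Y=z\cdot X$. We consider polynomials $u(y)=\sum_{j\le J}a_jy^j$ whose coefficients are known functions on $\Omega$, and write $\partial$ for $d/dy$.

The next lemma is the source of the exponent $1/2$.

**Lemma 3.4.** For all $J$ and $\eta>0$ there is $c>0$ such that, for every $\beta>0$, there is $\rho>0$ with the following property. Suppose we can draw independent unbiased estimates of $z$ with covariance at most a known matrix $\Gamma$, where $|\Gamma|\le\rho k^{-1/(2r+2)}$. Given $u$ with $|a_j|\le2$, a polynomial-time algorithm uses $(r+1)J$ estimates and outputs a partition $\mathcal P$ into at most $1/c$ slabs. If $|\mathbb E[Xu(Y)]|\ge\eta$, then with probability at least $1-\beta$,
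$$\max_{0\le i\le r}\big\|\mathbb E[\partial^iu(Y)\mid\mathcal P]\big\|_2\ge c .$$

For a partition $\mathcal G$, let $\mathcal U_J(\mathcal G)$ consist of the polynomials $\sum_{j\le J}(c_{0j}+c_{1j}\ell)y^j$ with $\mathcal G$-measurable coefficients in $[-1,1]$. Call $u$ *balanced* if $\mathbb E[\partial^iu(Y)\mid\mathcal G]=0$ for $0\le i\le r$. Call $\mathcal G$ *$(J,\eta)$-regular for $z$* if $|\mathbb E[Xu(Y)]|\le\eta$ for every balanced $u\in\mathcal U_J(\mathcal G)$.

**Lemma 3.5.** Let $|z|\le4D/\lambda$, and suppose we can draw independent vectors with mean $z$ and covariance at most $(4D/\lambda)^2I$. Put $z_2=\mathbb E[\ell Y^2X]$. For all $J,\eta$ there is $M$ such that, for every $\beta>0$, a polynomial-time algorithm using $O(k^{1/2+\gamma})$ draws outputs an $M$-simple partition $\mathcal F$. With probability at least $1-\beta$, there are $M$-simple partitions $\mathcal G,\mathcal G'$, with $\mathcal F$ refining $\mathcal G'$ and $\mathcal G'$ refining $\mathcal G$, such that:

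- **(R1)** $\mathcal G$ is $(J,\eta)$-regular for each of $z$, $z_2$, $z+z_2$ and $z-z_2$.
- **(R2)** $\|\mathbb E[\ell Y^j\mid\mathcal G']-\mathbb E[\ell Y^j\mid\mathcal G]\|_2\le\eta$ for $j=0,1,2$.
- **(R3)** $\|e\cdot X-\mathbb E[e\cdot X\mid\mathcal G']\|_2\le\eta|e|$ for all $e$ in $L(\mathcal G):=\mathrm{span}\{\mathbb E[\ell X\mathbf 1_G]:G\in\mathcal G\}$.

### 3.3 Regular Partitions Predict the Gradient

The next lemma describes a single cell. In it, $\mathcal U_J$ and "balanced" refer to the trivial partition.

**Lemma 3.6.** Given $r$ and $K,b_1,t,\delta>0$, there is $J$ with the following property. Let $\ell\in\{0,1\}$, $Y$ and $V$ be finitely supported random variables. Suppose that $\mathbb E(|Y|+|V|)^p\le(b_1p)^p/\delta$ for $p=1,\dots,J$, and that $|\mathbb E[Yu(Y)]|\le1/J$ for every balanced $u\in\mathcal U_J$. Write $\bar Y=Y-\mathbb EY$ and $\sigma^2=\mathbb E\bar Y^2$.

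(a) Each of $\mathbb E[\ell\bar Y]$, $\mathbb E[\ell(\bar Y^2-\sigma^2)]$ and $\mathbb E[\ell\bar Y^3]$ has absolute value at most $\delta$.

(b) Suppose also that $|\mathbb E[Vu(Y)]|\le1/J$ for every balanced $u\in\mathcal U_J$, and that $\mathbb E[\Psi\mathbf 1\{Y\le y\}]\ge-1/J$ for all $y$, where $\Psi=\ell V+K(1-\ell)$. Then
$$t\,\mathbb E[\ell V\bar Y]\le K+\mathbb E[\ell V]+\tfrac{t^2}2\mathbb E[\ell V(\bar Y^2-\sigma^2)]+\delta .$$

Averaging over cells gives the main structural step.

**Lemma 3.7.** For every $\varepsilon_1>0$ there are constants $\delta,J,\eta,\eta_0$ with the following property. Let $M$ and $\mathcal F$ satisfy the conclusion of Lemma 3.5, and let $\Omega$ satisfy (E1)–(E3). If $\mathbb E[\ell VY]>\varepsilon_1$, then $\|\mathbb E[Y\mid\mathcal F]\|_2\ge\delta$.

### 3.4 Analysis of the Algorithm

The constants $s,\varepsilon_1,c_1$ are chosen in the proof.

**Algorithm 1 (Projected descent).**

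1. Let $\mu$ be the mean of $T$ over $O(k)$ truncated samples, and take any $\theta\in\Theta$.
2. Repeat a constant number of times: $\theta\leftarrow\Pi_\Theta(\theta+s\cdot\mathrm{Denoise}(\theta))$.

**Algorithm 2 (Denoise).** Draw $\Omega$, set $v=0$, and repeat:

1. Compute $\mathcal F$ by Lemma 3.5 for $z=H^{-1}(\Delta-v)$, using fresh gradient draws.
2. Let $U=\mathrm{span}\{H^{-1}\mathbb E[X\mathbf 1_G]:G\in\mathcal F\}$.
3. From fresh gradient draws, compute $\hat v\in U$ within $c_1/4$ of $\Pi_U(\Delta-v)$.
4. If $|\hat v|<3c_1/4$, return $v$. Otherwise set $v\leftarrow v+\hat v$.

*Proof of Theorem 3.1.* First suppose that $|\mu-\mathbb E_qT|\le1$ and that every randomized step succeeds. While $|\Delta-v|\le D$, the hypotheses of Lemma 3.5 hold by (E2) and Lemma 3.2.

We have $\mathbb E[\ell VY]=w\cdot(\Delta-v)$. If this exceeds $\varepsilon_1$, then $m=\mathbb E[Y\mid\mathcal F]$ has $\|m\|_2\ge\delta$ by Lemma 3.7. The vector $f=H^{-1}\mathbb E[Xm]$ lies in $U$ and satisfies
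$$f\cdot(\Delta-v)=\mathbb E[Ym]=\|m\|_2^2,\qquad |f|\le(16b/\lambda)\|m\|_2 .$$
So $|\Pi_U(\Delta-v)|\ge c_1:=\lambda\delta/(16b)$, and Algorithm 2 does not stop.

Whenever it does not stop, $|\Pi_U(\Delta-v)|\ge c_1/2$, and the update lowers $|\Delta-v|^2$ by at least $3c_1^2/16$. It therefore stops after a constant number of rounds, with
$$|v|\le2D,\qquad w\cdot v\ge w\cdot\Delta-\varepsilon_1\ge c_0|w|^2-\varepsilon_1 .$$

Take $\varepsilon_1=c_0\varepsilon^2/4$ and $s=\min\{c_0\varepsilon^2/(8D^2),1/(2c_0)\}$. Projection does not increase the distance to $\theta^*$, so one step of Algorithm 1 gives
$$|w_{\rm new}|^2\le|w-sv|^2\le(1-2sc_0)|w|^2+sc_0\varepsilon^2 .$$
After $O(\log(2+R/\varepsilon)/(sc_0))$ steps, $|w|\le\varepsilon$.

The numbers of steps and rounds do not depend on the failure probability $\beta$ of the subroutines. Hence a small constant $\beta$ gives overall success probability $0.99$. By Chebyshev's inequality, $O(k)$ samples suffice for $\mu$, and $O(1)$ draws suffice in step 3 because $\dim U\le M$. We cut off every loop at its stated bound, so the resource bounds hold even on failure. ∎

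### 3.5 Sample Complexity and a Lower Bound

If computation is ignored, the saving in checks needs only linearly many truncated samples.

**Theorem 3.8.** Fix $B,R,\alpha,\lambda,\varepsilon,\gamma>0$ and assume A1–A3. From $O(k)$ truncated samples and no checks, one can form a list of $\exp(O(k^{1/2+\gamma}))$ parameters that contains a point within $\varepsilon$ of $\theta^*$ with probability at least $0.99$. From $O(k)$ truncated and $O(k^{1/2+\gamma})$ untruncated samples, one can find a single such point with probability at least $0.98$.

**Theorem 3.9.** Consider the Gaussians $N(0,\theta^{-1})$ on $\mathbb R^d$, with $\Theta=\{\theta=\theta^\top:|\theta-I|\le1/3\}$ and $k=d(d+1)/2$. For every $S$ of mass at least $1/2$, A1–A3 hold with absolute constants. Suppose an estimator uses any fixed finite number of truncated samples, $n_1$ untruncated samples and $n_2$ membership queries, and outputs $L$ candidates. If on every such instance some candidate is within $1/5$ of $\theta^*$ with probability at least $2/3$, then
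$$n_1+n_2+\log L\ge c\sqrt k-C$$
for absolute constants $c,C>0$.

Both theorems are proved in Appendix C.

## 4 Discussion

Under A1–A3 and at fixed accuracy, truncated samples leave at most $k^{1/2+o(1)}$ bits of uncertainty about the parameter, however complicated $S$ is. For Gaussians they can leave $\Omega(\sqrt k)$ bits. It remains open whether the factor $k^\gamma$ can be removed, and what the best dependence on $\varepsilon$ and $\alpha$ is. When queries are cheap or high accuracy is required, the algorithms of [11, 14], which are polynomial in $1/\varepsilon$, remain preferable.

## A Proofs Regarding the Gradient and the Reference Sample

### A.1 Proof of Lemma 2.1

By A1, $\nabla^2A\preceq2B^2I$ on $\Theta$, so $|\mu_\theta-\mu_{\theta^*}|\le2B^2R$. Since $q\le p_{\theta^*}/\alpha$, we have $\mathbb E_q e^{|v\cdot(T-\mu_{\theta^*})|/B}\le2/\alpha$, and hence $|\mathbb E_qT-\mu_{\theta^*}|\le B\log(2/\alpha)$.

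All these means are thus within a constant of $\mu$. So $\mathbb E\,e^{|v\cdot X|/B}$ is bounded under $q$ and $p_\theta$, and Jensen's inequality gives the tail bound for large $b$. Finally,
$$\kappa=A(\theta^*)-A(\theta)-w\cdot\mu=\int_0^1w\cdot(\mu_{\theta+sw}-\mu)\,ds$$
has absolute value at most $bR$ for large $b$. Inequality (2) follows from $q\le p_{\theta^*}/\alpha$. ∎

### A.2 Proof of Lemma 3.2

Lemma 2.1 bounds the second moment of a draw in every direction, which gives $D$.

Let $S'$ be the whole space for the first kind of check, and $S'=S$ for the second. Put $q'=p_{\theta^*}(\cdot\mid S')$ and $Z=w\cdot(T-\mathbb E_{q'}T)$. Then $p_\theta/p_{\theta^*}=e^{-Z+\kappa'}$ with $\kappa'$ bounded. Since $\mathbb E_{q'}Z=0$,
$$w\cdot\Delta=-\mathbb E_{p_\theta}[Z\mathbf 1_{S'}]=p_{\theta^*}(S')\,e^{\kappa'}\,\mathbb E_{q'}[Z(1-e^{-Z})] .$$
By the inequality $Z(1-e^{-Z})\ge Z^2/(1+|Z|)$ and Cauchy–Schwarz, the last expectation is at least $(\mathbb E_{q'}Z^2)^2/\mathbb E_{q'}[Z^2(1+|Z|)]$. The denominator is $O(|w|^2)$. In both cases A2 gives $\mathbb E_{q'}Z^2\ge\alpha\lambda|w|^2$. ∎

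### A.3 Proof of Lemma 3.3

We may take $p_0$ even. By Chebyshev's inequality, $N=\mathrm{poly}(k)$ makes the empirical moment tensors of orders up to $p_0$, in each half of $\Omega$, accurate to any fixed Frobenius error. This gives (E2). It also gives $\mathbb E(v\cdot X)^p\le p!\,b^p+1\le(bp)^p$ for unit $v$ and even $p\le p_0$, which implies (E1).

By (2) and $-V\le e^{-V}$, every measurable $G$ satisfies $\int_GV\,dq+Kp_\theta(G)\ge0$. This is the population version of (E3). Intersections of $M+1$ slabs form a class of VC dimension $d_{\rm VC}=\mathrm{poly}(k)$, and $\Psi$ has bounded second moment. The uniform deviation of the averages of $\Psi\mathbf 1_G$ therefore has expectation $O(\sqrt{d_{\rm VC}/N})$ [17, Sections 2.6 and 2.14]. Markov's inequality gives (E3). ∎

### A.4 Arbitrary Gaussians

We use the whitening step of [5]. In coordinates where the true law is $N(0,I)$, Cauchy–Schwarz bounds $|\mathbb E_qx|$ and $|\mathbb E_qxx^\top-I|$ in terms of $\alpha$, and (1) bounds $\mathrm{Cov}_q[x]$ from below.

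Whiten using the mean and covariance of $\mathrm{poly}(d)$ truncated samples. With high probability, the natural parameters $(a,P)$ of the true law then satisfy
$$|a|\le C,\qquad cI\preceq P\preceq CI,\qquad |P-I|\le C,$$
where $P$ is the precision matrix and $c,C$ depend only on $\alpha$. Take this convex set as $\Theta$. Then A1 follows by diagonalizing the quadratic form, and A2 follows from (1).

## B Proofs for the Denoising Procedure

Let $\tilde X$ be an independent copy of $X$. Applying (E1) to $X$ and then to $\tilde X$, with Minkowski's inequality, gives for every matrix $Q$ and $2\le p\le p_0$
$$\|X^\top Q\tilde X\|_p\le2bp\,\big\||Q\tilde X|\big\|_p\le(2bp)^2|Q| .\tag{3}$$
We write $\mathbf E$ for expectation over the estimates, with $\Omega$ fixed.

### B.1 Proof of Lemma 3.4

Here $C$ may depend on $J$ and $r$, but not on $\beta$. For a function $g$ on $\Omega$, define the tensor
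$$\Phi_ig=\mathbb E\big[g\,X\otimes(\Gamma^{1/2}X)^{\otimes i}\big].$$
Take $\rho\le1$. For $r<i\le J$, Hölder's inequality and (3) give
$$|\Phi_ig|^2=\mathbb E\big[g\tilde g\,(X\cdot\tilde X)(X^\top\Gamma\tilde X)^i\big]\le C\|g\|_2^2\sqrt k\,|\Gamma|^i\le C\rho\|g\|_2^2 .\tag{4}$$

**Unbiased evaluation.** Let $g(y)$ have known coefficients and degree at most $J$. Take fresh estimates $z+\xi_1,\dots,z+\xi_J$. Form $\hat g$ by replacing $y^j$ with the average, over $j$-element sets $I\subseteq[J]$, of $\prod_{l\in I}\big((z+\xi_l)\cdot X\big)$. Expanding,
$$\hat g=\sum_{I\subseteq[J]}\frac{(J-|I|)!}{J!}\,\partial^{|I|}g(Y)\prod_{l\in I}(\xi_l\cdot X).$$
Distinct terms are orthogonal under $\mathbf E$. Since $\mathrm{Cov}(\xi_l)\preceq\Gamma$ and $\binom Jj\big((J-j)!/J!\big)^2\le1$,
$$\mathbf E\,|\Phi_i\hat g-\Phi_ig(Y)|^2\le\sum_{j\ge1}|\Phi_{i+j}\,\partial^jg(Y)|^2 .\tag{5}$$
The terms of order above $r$ are small by (4). The algorithm tries to cancel the others, from the top down.

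**The algorithm.** Let $\zeta>0$ be small in terms of $J,r,\eta$, and put $\zeta_i=\zeta^{i+1}$ and $\pi_i=2^{i+1}$. Tolerances $\zeta=\tau_0>\tau_1>\dots>\tau_r$ are chosen below. Start with $u_{r+1}=u$. For $i=r,\dots,0$, put $g_i=\partial^iu_{i+1}$, compute $W_i=\Phi_i\hat g_i$ from fresh estimates, and let
$$\mathcal K_i=\{\Phi_if:\|f\|_{\pi_i}\le\zeta_i\}.$$
Find one of the following.

1. A function $f_i$ with $\|f_i\|_{\pi_i}\le\zeta_i$ and $|\Phi_if_i-W_i|\le3\tau_i$. In this case set $u_i=u_{i+1}-f_iy^i/i!$ and continue.
2. A unit tensor $Q$ with $\langle Q,W_i\rangle>\max_{F\in\mathcal K_i}\langle Q,F\rangle+\tau_i$. In this case stop.

The Frank–Wolfe method does this in polynomial time. At a point $F\in\mathcal K_i$ with $|W_i-F|>3\tau_i$, take $Q$ parallel to $W_i-F$. Compute the maximizer $F'$ of $\langle Q,\cdot\rangle$ on $\mathcal K_i$ from the equality case of Hölder's inequality. If case 2 fails, then $\langle Q,F'-F\rangle\ge2\tau_i$. Since $\mathcal K_i$ has polynomial diameter, a step towards $F'$ lowers $|W_i-F|^2$ by $1/\mathrm{poly}(k)$. On the event (6) below, $|W_i|\le\mathrm{poly}(k)$, so polynomially many steps suffice.

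**The noise.** We claim that, with probability at least $1-\beta$, every level reached satisfies
$$|W_i-\Phi_ig_i(Y)|\le\tau_i .\tag{6}$$
Suppose (6) holds at all levels above $i$. For $i<l\le r$ we have $\partial^lu_{i+1}=g_l-f_l$, so $|\Phi_l\partial^lu_{i+1}(Y)|\le4\tau_l$. For $l>r$ we have $\partial^lu_{i+1}=\partial^lu$. By (4) and (5), the conditional mean square of the left side of (6) is at most
$$16\sum_{i<l\le r}\tau_l^2+C\rho .$$
Choose each $\tau_{l+1}/\tau_l$, and then $\rho$, so small that this is at most $\beta\tau_i^2/(r+1)$. Markov's inequality proves the claim.

**The output.** Assume (6). For $l>i$ we have $\pi_l\ge2\pi_i$, so $\|f_lY^{l-i}\|_{\pi_i}\le C\zeta_l$. For small $\zeta$ this yields
$$\|g_i(Y)-\partial^iu(Y)\|_{\pi_i}\le\zeta_i/2 .\tag{7}$$

If case 1 occurs at every level, then $|\Phi_0u_0(Y)|\le4\zeta$ and $\|u(Y)-u_0(Y)\|_2\le C\zeta$. Hence $|\mathbb E[Xu(Y)]|\le C\zeta<\eta$, and we output the trivial partition.

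Otherwise case 2 occurs at some level $i$. Put $P=\langle Q,X\otimes(\Gamma^{1/2}X)^{\otimes i}\rangle$, and let $\pi'$ be the exponent conjugate to $\pi_i$. The maximum over $\mathcal K_i$ equals $\zeta_i\|P\|_{\pi'}$, so (6) gives $\mathbb E[Pg_i(Y)]>\zeta_i\|P\|_{\pi'}$. Rescale so that $\|P\|_{\pi'}=1$. By (7), $g=\partial^iu(Y)$ satisfies $\mathbb E[Pg]\ge\zeta_i/2$.

For a large integer $L$, let $\psi$ be $P$ rounded to a multiple of $1/L$ where $|P|\le L$, and zero elsewhere. Then
$$|\mathbb E[(P-\psi)g]|\le\|g\|_1/L+\|g\mathbf 1_{|P|>L}\|_{\pi_i}\le CL^{-1/(2\pi_i)}\le\zeta_i/4 .$$
Output the partition $\mathcal P$ into the $O(L^2)$ slabs used in this rounding. Since $|\psi|\le L$, we get $\|\mathbb E[g\mid\mathcal P]\|_2\ge\zeta_r/(4L)$. Neither $\zeta$ nor $L$ depends on $\beta$. ∎

### B.2 Proof of Lemma 3.5

**Estimates of the four vectors.** Averaging $n$ draws gives an estimate $z+\xi$ with covariance at most $CI/n$. Two independent such estimates give
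$$\mathbb E\big[\ell X\,((z+\xi_1)\cdot X)((z+\xi_2)\cdot X)\big]=z_2+\mathbb E[\ell YXX^\top](\xi_1+\xi_2)+\mathbb E[\ell X(\xi_1\cdot X)(\xi_2\cdot X)].$$
This is an unbiased estimate of $z_2$. By (E1), $|z_2|$ and the operator norm of $\mathbb E[\ell YXX^\top]$ are bounded.

The last term has covariance at most $C\Gamma_2/n^2$, where $\Gamma_2=\mathbb E[\ell\tilde\ell\,(X\cdot\tilde X)^2X\tilde X^\top]$ is a known positive semidefinite matrix. By (3), $\langle\Gamma_2,Q\rangle\le Ck|Q|$ for all $Q$, so $|\Gamma_2|\le Ck$.

All four vectors therefore have unbiased estimates with covariance at most $\Gamma=C(I/n+\Gamma_2/n^2)$. For $n\ge\sqrt k$ we have $|\Gamma|\le C\sqrt k/n$. Thus Lemma 3.4 applies once $n$ is a large constant times $k^{1/2+\gamma}$.

**Refinement.** Let $c$ be given by Lemma 3.4 for $J$ and $\eta/2$, and let $\eta_1\le\eta$ be a small constant. Start from the trivial partition $\mathcal G_0$. Let $\mathcal G_{s+1}$ be the common refinement of $\mathcal G_s$ and the following partitions.

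- The outputs of Lemma 3.4, for each of the four vectors and each $u\in\mathcal U_J(\mathcal G_s)$ whose coefficients are multiples of $\eta_1$.
- For each $e$ in an orthonormal basis of $L(\mathcal G_s)$, a partition into slabs on which a rounding of $e\cdot X$ is constant. The rounding has $L^2$ error at most $\eta/\#\mathcal G_s$. By (E1), the number of slabs needed depends only on this error and on $b$.

Define the energy of $\mathcal G$ as the sum of $\|\mathbb E[\ell^a(v\cdot X)^j\mid\mathcal G]\|_2^2$ over $a\in\{0,1\}$, $0\le j\le J$ and the four vectors $v$. It is nondecreasing under refinement and at most a constant $C_J$.

Run $\lceil C_J/\eta_1^2\rceil$ rounds and output the last partition. The number of calls to Lemma 3.4 and the complexity $M$ are bounded independently of the failure probability of each call. We may therefore assume that all calls succeed.

Some round raises the energy by at most $\eta_1^2$. Let $\mathcal G,\mathcal G'$ be the partitions before and after it. Then (R2) follows from Pythagoras' theorem, and (R3) holds by construction.

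Suppose (R1) fails for a vector $v$ and a balanced $u$. Round the coefficients of $u$ to multiples of $\eta_1$, obtaining $u'$. For small $\eta_1$,
$$|\mathbb E[Xu'(v\cdot X)]|\ge\eta/2,\qquad \|\mathbb E[\partial^iu'(v\cdot X)\mid\mathcal G]\|_2\le C\eta_1\quad(i\le r).$$
The small energy gap gives the same bound, with a larger $C$, when we condition on $\mathcal G'$. Lemma 3.4 gives the lower bound $c$ for some $i$. This is a contradiction once $C\eta_1<c$. ∎

### B.3 Proof of Lemma 3.6

Suppose there are counterexamples for arbitrarily large $J$, all to (a) or all to (b). By the moment bounds, a subsequence converges in law and in all joint moments. In the limit, $|Y|+|V|$ has a finite exponential moment. It suffices to prove the conclusions for the limit with zero error.

Let $u$ be a polynomial in $(\ell,y)$ that is balanced for the limit. On polynomials in $y$ of degree at most $r$, the map $g\mapsto(\mathbb E\,\partial^ig(Y))_{i\le r}$ is triangular with diagonal entries $i!$. So $u$ can be balanced for each counterexample by subtracting a polynomial whose coefficients tend to zero. After rescaling and passing to the limit, $\mathbb E[Yu(Y)]=0$. In case (b), also $\mathbb E[Vu(Y)]=0$.

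The functional $u\mapsto\mathbb E[Yu(Y)]$ is therefore a linear combination of the functionals $u\mapsto\mathbb E\,\partial^iu(Y)$ for $i\le r$. Apply this to $\mathbf 1\{\ell=a\}y^j$ and sum the exponential series. We obtain a polynomial $P$ such that, for small $|s|$ and $a\in\{0,1\}$,
$$\mathbb E[Y\mathbf 1_{\ell=a}e^{sY}]=P(s)\,\mathbb E[\mathbf 1_{\ell=a}e^{sY}].$$
Hence $\mathbb E[\mathbf 1_{\ell=a}e^{sY}]=\Pr(\ell=a)\exp\int_0^sP$. So $Y$ is independent of $\ell$, and it is Gaussian by Marcinkiewicz's theorem. This proves (a).

In case (b), the same reasoning gives a polynomial $Q$ with
$$\mathbb E[V\mathbf 1_{\ell=a}e^{sY}]=Q(s)\,\mathbb E[\mathbf 1_{\ell=a}e^{sY}].$$
Both sides are entire, so this holds for all real $s$. Thus $Q(s)$ is the mean of $V$ under the density $g_s=e^{s\bar Y-s^2\sigma^2/2}$, whose relative entropy is $s^2\sigma^2/2$. For small $c>0$, the Gibbs variational inequality gives
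$$c|Q(s)|\le s^2\sigma^2/2+\log\mathbb E\,e^{c|V|}.$$
So $Q$ has degree at most two. It follows that $\mathbb E[\ell Vg_s]=\Pr(\ell=1)Q(s)$ equals its second-order Taylor polynomial:
$$\mathbb E[\ell Vg_s]=\mathbb E[\ell V]+s\,\mathbb E[\ell V\bar Y]+\tfrac{s^2}2\mathbb E[\ell V(\bar Y^2-\sigma^2)].\tag{8}$$

In the limit, $\mathbb E[\Psi\mathbf 1\{Y\le y\}]\ge0$ whenever $y$ is not an atom of $Y$. Integrating against $te^{-ty}dy$ gives $\mathbb E[\Psi g_{-t}]\ge0$, and so $\mathbb E[\ell Vg_{-t}]\ge-K$. Now (8) with $s=-t$ proves (b). ∎

### B.4 Proof of Lemma 3.7

**Constants.** Put $t=(K+2bR+1)/\varepsilon_1$, $Y_2=z_2\cdot X$ and $Z=|Y|+|Y_2|+|V|$. By (E1), there is a constant $b_1$, independent of $p_0$, with $\|Z\|_p\le b_1p/2$ for $p\le p_0$.

Let $\delta$ be small and take $J$ from Lemma 3.6. Set $\eta=\delta/J$, take $M$ from Lemma 3.5, and set $\eta_0=\delta/(JM)$. In this proof, the constants in $O(\cdot)$ may depend on $t$, but not on $\delta$, $J$ or $M$.

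Suppose that $\|\mathbb E[Y\mid\mathcal F]\|_2<\delta$. Then $m=\mathbb E[Y\mid\mathcal G]$ also has $\|m\|_2<\delta$. Let bars denote centering conditional on $\mathcal G$, and put
$$\sigma^2=\mathbb E[\bar Y^2\mid\mathcal G],\qquad\varphi=\ell(\bar Y^2-\sigma^2),\qquad f=\mathbb E[X\varphi].$$

**Most cells satisfy Lemma 3.6.** We discard three kinds of cells.

- Since $\mathbb E\sum_{p=1}^J(Z/(b_1p))^p\le1$, the cells that violate the moment hypothesis for $Z$ have total mass at most $\delta$.
- On each cell, choose a balanced $u$ that maximizes the conditional mean of $Vu(Y)$. These maxima are nonnegative, and by (R1) their average is at most $\eta|w|$. So they exceed $1/J$ on mass $O(\delta)$. The same argument applies to $Y'u(Y')$ for each $Y'\in\{Y,Y_2,Y\pm Y_2\}$.
- Cells of mass below $J\eta_0$ have total mass at most $\delta$. On all other cells, (E3) gives the hypothesis on $\Psi$.

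On the remaining cells, part (a) holds for all four variables and part (b) holds for $Y$. By Cauchy–Schwarz, the discarded cells contribute $O(\sqrt\delta)$ to the mean of any function with bounded $L^2$ norm. Averaging (b), and using $\|m\|_2<\delta$ and $\|V\|_1\le2bR$, gives
$$t\,\mathbb E[\ell VY]\le K+2bR+\tfrac{t^2}2\,w\cdot f+O(\sqrt\delta).\tag{9}$$

**The vector $f$ is small.** Put $e=\mathbb E[\ell\sigma^2X]$. Then $e\in L(\mathcal G)$ and $|e|=O(1)$. Since $\|m\|_2<\delta$,
$$|f-(z_2-e)|=O(\delta).\tag{10}$$
We show that $f$ is nearly orthogonal to both $z_2$ and $e$. Part (a) for $Y$, with Hölder's inequality on the discarded cells, gives
$$\|\mathbb E[\varphi\mid\mathcal G]\|_2=O(\delta^{1/4}).\tag{11}$$
Therefore
$$z_2\cdot f=\mathbb E[Y_2\varphi]=\mathbb E[\ell\bar Y^2\bar Y_2]-\mathbb E[\sigma^2\ell\bar Y_2]+O(\delta^{1/4}).$$
Both expectations on the right are $O(\sqrt\delta)$, by part (a) and the identity
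$$6\bar Y^2\bar Y_2=(\bar Y+\bar Y_2)^3-(\bar Y-\bar Y_2)^3-2\bar Y_2^3 .$$

Next let $\chi=\mathbb E[e\cdot X\mid\mathcal G']$. By (R3), $e\cdot f=\mathbb E\big[\chi\,\mathbb E[\varphi\mid\mathcal G']\big]+O(\eta)$. We have
$$\varphi=\ell Y^2-2m\,\ell Y+(m^2-\sigma^2)\ell .$$
The coefficients here are $\mathcal G$-measurable, and they and $\chi$ have bounded fourth moments. So (R2) lets us replace $\mathbb E[\varphi\mid\mathcal G']$ by $\mathbb E[\varphi\mid\mathcal G]$ at cost $O(\eta)$. By (11), $e\cdot f=O(\delta^{1/4})$.

With (10), these bounds give $|f|^2=O(\delta^{1/4})$. Now (9) yields $t\,\mathbb E[\ell VY]\le K+2bR+O(\delta^{1/8})$. For small $\delta$ this contradicts $\mathbb E[\ell VY]>\varepsilon_1$. ∎

## C Proofs of the Sample Bounds

### C.1 Proof of Theorem 3.8

Here $X=T-\mathbb E_qT$ is distributed under $q$. By Lemma 2.1, (3) holds for every $p\ge2$. The constants $s,m,\eta$ are chosen at the end.

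**The candidates.** Let $\hat q$ be the empirical measure. Let $\hat\Theta$ consist of all $\theta\in\Theta$ such that $\hat q(G)\le p_\theta(G)/\alpha+\eta$ for every intersection $G$ of at most $m$ halfspaces in $T$. These sets have VC dimension $O(k)$. So with $O(k)$ samples and probability at least $0.99$, we have $|\hat q(G)-q(G)|\le\eta$ for all of them. On this event $\theta^*\in\hat\Theta$.

Let $z_1,\dots,z_m\in\hat\Theta-\theta^*$. Let $G_i$ be the event that $i$ is the first index with $z_i\cdot X<-s$. Lemma 2.1 gives $q(G_i)\le Ke^{-s}p_{\theta^*}(G_i)+2\eta$. The $G_i$ are disjoint, so
$$q\big(\min_iz_i\cdot X<-s\big)\le Ke^{-s}+2m\eta .\tag{12}$$

The list is a maximal $\varepsilon$-separated subset of $\hat\Theta$. Let $\mathcal Z$ be its translate by $-\theta^*$, and put $n=C_*k^{1/2+\gamma}$ with $C_*\ge1$. Suppose that $\log\#\mathcal Z>2nR^2+2$. We will contradict (12).

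**A regular distribution on the list.** For a distribution $\nu$ on $\mathcal Z$, let $z\sim\nu$ and $y=\sqrt n\,z+\xi$, with $\xi$ an independent standard Gaussian vector. Choose $\nu$ to maximize $\mathrm H(\nu)-2I(z;y)$, where $\mathrm H$ is Shannon entropy and $I$ is mutual information.

Since $0\le I(z;y)\le nR^2/2$, we have $\mathrm H(\nu)\ge\log\#\mathcal Z-nR^2$. So no atom of $\nu$ has mass $1/2$ or more, and $\Sigma=\mathrm{Cov}_\nu[z]$ has trace at least $\varepsilon^2/4$.

Perturb $\nu$ to $(1+\tau\phi)\nu$, where $\mathbb E\phi(z)=0$. The second derivative of the objective at $\tau=0$ is $-\mathbb E\phi^2+2\mathbb E(\mathbb E[\phi\mid y])^2$, and it is at most $0$. By duality, $\mathrm{Var}\,\mathbb E[g(y)\mid z]\le\frac12\mathrm{Var}\,g(y)$. The Gaussian Poincaré inequality then gives, for every polynomial $g$,
$$\mathrm{Var}\,g(y)\le2\,\mathbb E\,\mathrm{Var}(g(y)\mid z)\le2\,\mathbb E|\nabla g(y)|^2 .\tag{13}$$

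**Its cumulants are small.** Let $A_j(y)$ be the $j$th derivative tensor of $e^{a\cdot y}/\mathbb E\,e^{a\cdot y}$ in $a$ at $a=0$. For $j\ge1$ and a symmetric tensor $Q$, the polynomial $\langle Q,A_j\rangle$ has mean zero and gradient $jQ[A_{j-1}]$. Induction with (13) gives $\mathbb E\langle Q,A_j\rangle^2\le2^j(j!)^2|Q|^2$.

Let $\kappa_j$ be the $j$th cumulant tensor of $z$. Differentiating $\mathbb E[ze^{a\cdot y}]/\mathbb E\,e^{a\cdot y}$ shows that $\mathbb E[(z-\mathbb Ez)\otimes A_j]=n^{j/2}\kappa_{j+1}$. Cauchy–Schwarz in each coordinate of $z$ gives $|\kappa_{j+1}|^2\le2^j(j!)^2R^2n^{-j}$. Therefore, for $j\ge j_0:=r+2$,
$$\mathbb E_q\langle\kappa_j,X^{\otimes j}\rangle^2\le|\kappa_j|^2\big(\mathbb E(X\cdot\tilde X)^{2j}\big)^{1/2}\le C_jk^{j/2}n^{1-j}\le C_j/C_* .\tag{14}$$

**The contradiction.** For fixed $X$, the variable $z\cdot X$ has cumulants $\langle\kappa_j,X^{\otimes j}\rangle$ and variance $X^\top\Sigma X$. This variance has mean at least $\lambda\,\mathrm{tr}\,\Sigma$ and $L^2$ norm $O(\mathrm{tr}\,\Sigma)$. By the Paley–Zygmund inequality, it is at least $\lambda\varepsilon^2/8$ with probability at least a constant $c_2$. Outside an event of probability $c_2/4$, we also have $\mathbb E_\nu e^{|z\cdot X|/(bR)}\le8/c_2$.

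Choose $s$ with $Ke^{-s}\le c_2/16$. There is an integer $m$ with the following property: any random variable that satisfies these variance and exponential-moment bounds, and whose cumulants of orders $j_0,\dots,m$ are at most $1/m$ in absolute value, is below $-s$ with probability at least $1/m$. Otherwise a weak limit of counterexamples would give no mass to $(-\infty,-s)$, although it is a nondegenerate Gaussian by Marcinkiewicz's theorem.

By (14), for large $C_*$ the cumulant condition fails with probability at most $c_2/4$. So $\nu(z\cdot X<-s)\ge1/m$ on a set of $q$-mass at least $c_2/2$. For independent $z_1,\dots,z_m\sim\nu$, the left side of (12) then has mean at least $c_2/4$. With $\eta=c_2/(32m)$, the right side is at most $c_2/8$. This proves the bound on the list size.

**Selection.** Build the list at a smaller constant accuracy $\varepsilon'$. Take $O(k^{1/2+\gamma})$ untruncated samples. By Bernstein's inequality and a union bound, with probability at least $0.99$ their mean statistic is $\varepsilon'$-accurate along every unit direction joining two list elements.

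Let $\hat\theta$ maximize their likelihood over the list. Comparing it with an $\varepsilon'$-accurate element gives $\mathrm{KL}(p_{\theta^*}\|p_{\hat\theta})\le B^2\varepsilon'^2+R\varepsilon'$. Integrating Lemma 3.2 along the segment from $\theta^*$ to $\hat\theta$ bounds this divergence below by $c_0|\hat\theta-\theta^*|^2/2$. A small enough $\varepsilon'$ completes the proof. ∎

### C.2 Proof of Theorem 3.9

Here $T(x)=-xx^\top/2$, and the assumptions hold as in Appendix A.4.

Take a set $\mathcal V$ of $e^{\Omega(d)}$ unit vectors with $|v\cdot v'|\le1/2$ for distinct elements, and put $\theta_v=I-vv^\top/3$. Distinct $\theta_v$ are at distance at least $\frac13\sqrt{3/2}>2/5$. Let $\phi$ be the standard Gaussian density, $p_v=p_{\theta_v}$ and $s_v(x)=e^{-(v\cdot x)^2/6}$. Then
$$s_v\,p_v=\sqrt{2/3}\;\phi,\qquad\int p_v^2/\phi=2/\sqrt3 .$$

Partition $\mathbb R^d$ into cubes of side $\tau$. Put each cube into $S$ independently, with probability equal to $s_v$ at its center. As $\tau\to0$, the mean of $p_v(S)$ tends to $\sqrt{2/3}$ and its variance tends to $0$. So $p_v(S)\ge1/2$ with probability tending to one.

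Generate the truncated samples by rejection from $p_v$. Any fixed number of proposals fall in distinct cubes with probability tending to one. On that event they are accepted independently, with probabilities $s_v(x)+o(1)$. Hence the joint law of the truncated samples, averaged over $S$, converges in total variation to that of independent standard Gaussians.

Replace the oracle's answers by fair coins, and output a uniformly random element of the list. On each valid instance, this succeeds with probability at least $\frac23\,2^{-n_2}/L$. Letting $\tau\to0$, we may also replace the truncated samples by standard Gaussians. We obtain an estimator that uses only the $n_1$ untruncated samples and has this success probability for every $v\in\mathcal V$.

The success events for different $v$ are disjoint. By Cauchy–Schwarz,
$$\#\mathcal V\cdot\frac{2\cdot2^{-n_2}}{3L}\le\int\max_vp_v^{\otimes n_1}\le\Big(\#\mathcal V\cdot(2/\sqrt3)^{n_1}\Big)^{1/2}.$$
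Taking logarithms and using $d\ge\sqrt k$ proves the theorem. ∎
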